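# On the Catalytic Equivalence of Trade-Off Curves and the Blackwell Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision-recall (PR) curves and Rényi divergence frontiers are used to rank generative models, and their rankings need not agree. We show that each frontier of order above one ranks exactly as the PR curve does after an explicit independent variable, a catalyst, is appended to the data. We then characterize catalytic Blackwell dominance for any finite number of distributions. Under a moment assumption, our conditions are necessary and sufficient, with no genericity hypothesis and no approximation. A Rényi divergence acts as a constraint precisely when it is required to be finite on the catalyst, and an explicit family of catalysts is universal. If an arbitrarily small error is allowed, no assumption is needed at all: catalytic Blackwell dominance is dominance of the Kullback-Leibler frontiers. For three or more distributions, PR dominance therefore implies Blackwell dominance up to a catalyst and a small error, whereas Lorenz and ROC dominance do not.

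**Keywords:** trade-off curve, divergence frontier, comparison of experiments, catalysis

## 1. Introduction

Trade-off curves serve to compare generative models: a model is preferred when its whole curve is better. Available choices include the PR curve (Sajjadi et al., 2018; Simon et al., 2019), the ROC curve (Lin et al., 2018) and the Rényi divergence frontiers (Djolonga et al., 2020). Siry et al. (2020) proved that the PR, ROC and Lorenz curves and the frontier of infinite order carry the same information, and that this information determines every frontier of finite order. The first four also induce the same ranking, which is the order of Blackwell (1953).

Two questions follow. A frontier of finite order may rank two models whose PR curves cross, so what does its verdict mean? And with more than two distributions, as in multi-source adaptation, which curve still reflects the Blackwell order? Both are answered by *catalysis*, the fact that two incomparable systems may become comparable when the same independent variable is appended to each.

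Catalysis was discovered by Jonathan and Plenio (1999). Klimesh (2007) and Turgut (2007) characterized it for majorization of finite vectors, which led to the thermodynamic second laws of Brandão et al. (2015). Mu et al. (2021) treated generic pairs of distributions with bounded likelihood ratios. For the related large-sample order, they raised the cases of more distributions and of infinite divergences. Farooq et al. (2024) gave sufficient and generically necessary conditions for several distributions on a finite set, and Haapasalo (2026) studied continuous sample spaces.

In these theories, divergences of arbitrarily large order enter the criterion. Verhagen et al. (2025) showed that some of them drop out when the compared distributions have suitably different supports. That heavy-tailed catalysts can also remove constraints was seen by Aubrun and Nechita (2009) for approximate majorization and by Pomatto et al. (2020) for stochastic dominance on the line. To our knowledge, no criterion was available for the Blackwell order with unrestricted catalysts.

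After the background of Section 2, we show in Section 3 that frontiers are PR curves with a Gamma catalyst, and we settle the case of two distributions. Our main contribution is Theorem 8 in Section 4, an exact criterion for any number of distributions and each prescribed level of integrability of the catalyst. Section 5 draws its consequences for trade-off curves, including a version free of all assumptions.

## 2. Background on trade-off curves

All sample spaces are standard Borel. An *experiment* is a tuple $\mathbf P=(P_1,\dots,P_K)$ of $K\ge2$ distributions on one space, with densities $p=(p_1,\dots,p_K)$. For $\varphi$ positively homogeneous of degree one, $\mathbf P[\varphi]:=\int\varphi(p)$ does not depend on the dominating measure. If this measure is $\sum_iP_i$, then $p$ lies in the simplex $\Delta$ with vertices $e_1,\dots,e_K$, and we denote by $m_{\mathbf P}$ the image of $\sum_iP_i$ under $p$.

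We write $\mathbf P\otimes\mathbf C=(P_i\otimes C_i)_i$. An experiment is *regular* if its components are mutually absolutely continuous. It has *finite divergences of order* $\sigma\ge1$ if all Rényi divergences $D_\sigma(P_i\Vert P_j)$ are finite, where $D_1=\mathrm{KL}$. This implies regularity.

The *Hellinger transform* is
$$H_{\mathbf P}(t):=\mathbf P[p^t],\qquad p^t:=\prod_ip_i^{t_i}.$$
It is defined on $\Delta$ with $0^0=1$, and on $\mathcal H:=\{t:\sum_it_i=1\}$ when $\mathbf P$ is regular. It is multiplicative under $\otimes$.

### 2.1 Precision-recall sets and divergence frontiers

**Definition 1.** For $a\in[1,\infty]$, let
$$\mathrm{PRD}_a(\mathbf P):=\{\alpha\in[0,1]^K:\ \text{some distribution }\mu\text{ satisfies }\alpha_i\le e^{-D_a(\mu\Vert P_i)}\text{ for all }i\}.$$
We write $\mathbf P\succeq_a\mathbf Q$ when $\mathrm{PRD}_a(\mathbf P)\subset\mathrm{PRD}_a(\mathbf Q)$.

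For $K=2$, away from the axes, the Pareto front of this set is the exclusive divergence frontier in exponential coordinates. It is the PR curve when $a=\infty$ (Siry et al., 2020). If $P_1=Q_1$ is the data distribution, $\mathbf P\succeq_a\mathbf Q$ says that the model $Q_2$ is at least as good as $P_2$.

For $a>1$, $b=a-1$, a nonempty $S\subset\{1,\dots,K\}$ and $\lambda\in(0,\infty)^S$, put
$$B_a(\lambda;\mathbf P):=\int\Big(\sum_{i\in S}(\lambda_ip_i)^{-b}\Big)^{-1/b},\qquad B_\infty(\lambda;\mathbf P):=\int\min_{i\in S}\lambda_ip_i .$$
The next lemma is essentially the scalarization of Djolonga et al. (2020).

**Lemma 2.** For $a\in(1,\infty]$, $\mathbf P\succeq_a\mathbf Q$ iff $B_a(\lambda;\mathbf P)\le B_a(\lambda;\mathbf Q)$ for all $S$ and $\lambda$. Moreover, $\mathbf P\succeq_1\mathbf Q$ iff $H_{\mathbf P}\le H_{\mathbf Q}$ on $\Delta$.

*Proof.* See Appendix A. ∎

Let $t\in\Delta$ have support $S$, fix $i_0\in S$ and set $\lambda_{i_0}=1$. Writing the minimum as $\int_0^\infty\mathbb 1\{\lambda_ip_i>s\ \forall i\in S\}\,ds$ and using Tonelli's theorem gives
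$$H_{\mathbf P}(t)=\Big(\prod_{i\in S}t_i\Big)\int B_\infty(\lambda;\mathbf P)\prod_{i\in S\setminus\{i_0\}}\lambda_i^{-t_i-1}\,d\lambda_i.\tag{1}$$

### 2.2 The Blackwell order and catalysts

**Theorem 3** (Blackwell, 1953; see also Torgersen, 1991). The following are equivalent, and are denoted $\mathbf P\succeq\mathbf Q$.

1. A single Markov kernel maps $P_i$ to $Q_i$ for every $i$.
2. $\mathbf P[\varphi]\ge\mathbf Q[\varphi]$ for every convex, positively homogeneous $\varphi:\mathbb R^K\to\mathbb R$.
3. There is a coupling $(p,q)$ of $m_{\mathbf P}$ and $m_{\mathbf Q}$ under which the conditional mean of $p$ given $q$ is $q$.

Thus $\succeq$ implies $\succeq_\infty$. For $K=2$ the two orders coincide, and both amount to inclusion of Lorenz diagrams.

For $\rho\ge1$, let
$$T_\rho:=\Big\{t\in\mathcal H:\sum_i\max(t_i,0)\le\rho\Big\},\qquad h_\rho(x):=\max_{t\in T_\rho}\langle t,x\rangle=\rho\max_ix_i-(\rho-1)\min_ix_i.$$
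The polytope $T_\rho$ is the convex hull of the points $\rho e_i+(1-\rho)e_j$. In particular, $T_1=\Delta$.

**Definition 4.** A *catalyst* is a regular experiment $\mathbf C$. It is *of order $\rho$* if $H_{\mathbf C}$ is finite on $T_\rho$.

Every catalyst is of order $1$. For $\rho>1$, the condition means that $\mathbf C$ has finite divergences of order $\rho$. Regularity excludes variables that reveal the index $i$, which would make all experiments equivalent.

### 2.3 Log-likelihood coordinates

Let $V:=\{x\in\mathbb R^K:\sum_ix_i=0\}$. For a measure $A$ on $V$ and $t\in\mathcal H$, write $\hat A(t):=\int e^{\langle t,x\rangle}dA(x)$.

A positive vector factors as $p=g(p)e^{x(p)}$, where $g(p)$ is its geometric mean and $x(p)\in V$. For regular $\mathbf P$, let $\Lambda_{\mathbf P}$ be the image of $g\,m_{\mathbf P}$ under $x$. Then
$$\mathbf P[\varphi]=\int\varphi(e^x)\,d\Lambda_{\mathbf P},\qquad H_{\mathbf P}=\hat\Lambda_{\mathbf P},\qquad\Lambda_{\mathbf P\otimes\mathbf C}=\Lambda_{\mathbf P}*\Lambda_{\mathbf C}.$$
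Conversely, a nonzero positive measure $c$ with all $\hat c(e_i)$ finite defines the catalyst $(e^{x_i}c/\hat c(e_i))_i$. Its measure $\Lambda$ is a positive multiple of a translate of $c$, and equals $c$ if all $\hat c(e_i)=1$.

For any $\mathbf P$, regular or not, the function $f_{\mathbf P}(x):=B_\infty(e^{-x};\mathbf P)$ on $V$ satisfies
$$f_{\mathbf P\otimes\mathbf C}=f_{\mathbf P}*\Lambda_{\mathbf C}.\tag{2}$$

Finally, a polynomial $R$ on $\mathcal H$ defines a constant-coefficient differential operator on $V$ through $R(\partial)e^{\langle t,x\rangle}=R(t)e^{\langle t,x\rangle}$. Its formal adjoint is denoted $R(\partial)^*$. Matrix inequalities refer to the positive semidefinite order, $\langle\cdot,\cdot\rangle$ on matrices is the trace pairing, and $|A|$ is the variation of a matrix-valued measure for the operator norm.

## 3. Relationships between rankings

### 3.1 Some intuition

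Consider
$$P_1=(0.8,0.2),\quad P_2=(0.2,0.8),\qquad Q_1=(0.9,0.099,0.001),\quad Q_2=(0.9,0.001,0.099),$$
and the precision $\alpha_\lambda(\mathbf P)=\int\min(\lambda p_1,p_2)$. The second pair is much closer, except on two rare outcomes. The PR curves cross: $\alpha_1(\mathbf P)=0.4<\alpha_1(\mathbf Q)$, while $\alpha_4(\mathbf P)=1>\alpha_4(\mathbf Q)$.

Since $D_\infty$ is additive and $99>4$, neither taking several copies nor appending a catalyst with bounded likelihood ratio yields dominance of $\mathbf P$. We shall see that a Gamma catalyst does.

### 3.2 Precision-recall vs divergence frontiers

Let $\xi_1,\dots,\xi_K$ be independent standard exponential variables. The *Gamma catalyst* $\boldsymbol\Gamma_\gamma$, for $\gamma>0$, has densities $\xi_i^\gamma/\Gamma(1+\gamma)$ with respect to their law. Under its $i$-th component, coordinate $i$ is Gamma with shape $1+\gamma$ and the others remain exponential.

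It belongs to a larger family. For $\rho\ge1$ and $N>0$, let
$$c_{\rho,N}(x)\propto\Big(\sum_ie^{x_i/N}\Big)^{-(\rho N+K)}\Big(\sum_ie^{-x_i/N}\Big)^{-(\rho-1)N},\qquad x\in V.\tag{3}$$
This is $O(e^{-h_\rho(x)-(K/N)\max_ix_i})$. By symmetry we may normalize it so that all $\hat c_{\rho,N}(e_i)=1$, and it defines a catalyst $\mathbf C_{\rho,N}$ of order $\rho$. Substituting $\xi_i=ge^{x_i/\gamma}$ shows that $\Lambda_{\boldsymbol\Gamma_\gamma}$ has density proportional to $\int_0^\infty g^{\gamma+K-1}\exp(-g\sum_ie^{x_i/\gamma})\,dg$. We may therefore identify $\boldsymbol\Gamma_\gamma$ with $\mathbf C_{1,\gamma}$.

**Theorem 5.**

1. For $a\in(1,\infty)$ and $\gamma=1/(a-1)$, one has $B_a(\lambda;\mathbf P)=B_\infty(\lambda;\mathbf P\otimes\boldsymbol\Gamma_\gamma)$. Hence $\mathbf P\succeq_a\mathbf Q$ iff $\mathbf P\otimes\boldsymbol\Gamma_\gamma\succeq_\infty\mathbf Q\otimes\boldsymbol\Gamma_\gamma$.
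2. If $1\le a<a'\le\infty$, then $\succeq_{a'}$ implies $\succeq_a$.
3. For every $a\in(1,\infty)$, there are pairs with bounded likelihood ratios such that $\mathbf P\succeq_{a'}\mathbf Q$ iff $a'\le a$.

*Proof.* (1) Let $b=1/\gamma$. For positive $z_i$, the variable $\min_iz_i^b\xi_i$ is exponential with rate $\sum_iz_i^{-b}$. This gives the classical identity
$$\mathbb E\min_iz_i\xi_i^\gamma=\Gamma(1+\gamma)\Big(\sum_iz_i^{-b}\Big)^{-1/b},$$
which also holds when some $z_i=0$. Take $z_i=\lambda_ip_i$ and integrate.

(2) Suppose $a>1$. For $a'=\infty$, the same identity writes $B_a$ as a positive mixture of values of $B_\infty$. For finite $a'=1+b'$, take independent positive stable variables $\zeta_i$ with $\mathbb Ee^{-s\zeta_i}=\exp(-s^{b/b'})$. Stability gives
$$\mathbb E\Big(\sum_i\zeta_iz_i^{-b'}\Big)^{-1/b'}=\Big(\sum_iz_i^{-b}\Big)^{-1/b}\,\mathbb E\zeta_1^{-1/b'},$$
and the last moment is finite. So $B_a$ is a positive mixture of values of $B_{a'}$. For $a=1$, take $\lambda_i=t_i^{-1/b}$ and let $b\downarrow0$, so that $B_{1+b}$ increases to $H(t)$.

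(3) For $K=2$, parameterize $V$ by $z=x_1-x_2$. Then $f_{\mathbf P}=e^{-|z|/2}*\Lambda_{\mathbf P}$, and $(\frac14-\partial_z^2)e^{-|z|/2}=\delta_0$. Let $\vartheta\ge0$ be a smooth bump. The function
$$\big(\tfrac14-\partial_z^2\big)\big((a-\tfrac12)^2-\partial_z^2\big)\vartheta$$
has zero integral against $e^{\pm z/2}$. Multiply it by a small $\varepsilon>0$ and add a suitable common atom to its positive and negative parts. It then has the form $\Lambda_{\mathbf Q}-\Lambda_{\mathbf P}$.

Let $\gamma'=1/(a'-1)$ and $c=c_{1,\gamma'}\propto\cosh(z/2\gamma')^{-\gamma'-2}$. By (2) and the first part,
$$B_{a'}(e^{-x};\mathbf Q)-B_{a'}(e^{-x};\mathbf P)=\varepsilon\,\vartheta*\big((a-\tfrac12)^2c-c''\big)(z).$$
Direct differentiation shows that $c''/c\le(a'-\frac12)^2$, with equality in the limit $|z|\to\infty$. The difference is thus nonnegative for $a'=a$, and negative at large $z$ for finite $a'>a$. The second part concludes. ∎

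### 3.3 A positivity lemma

The next lemma turns positivity of a transform into pointwise positivity after convolution. It is a continuous relative of the theorem of Pólya (1928) and of its matrix version (Scherer and Hol, 2006). Scalar results of this kind go back to Diamond and Essén (1978) and Ruzsa and Székely (1983), and the geometric series in our proof follows that tradition, as used by Pomatto et al. (2020).

**Lemma 6.** Let $A$ be a symmetric matrix-valued measure on $V$ with $\int e^{h_\rho}d|A|<\infty$. Let $R$ be a symmetric matrix polynomial such that $\hat A+R$ is positive definite on $T_\rho$. Then there is a catalyst of order $\rho$ whose measure $\Lambda$ has a smooth density $c$, with every derivative $O(c)$, such that
$$A*c+R(\partial)^*c\ge0\quad\text{on }V.$$
If $\int e^{h_\sigma}d|A|<\infty$ for some $\sigma>\rho$, then $c=c_{\rho,N}$ works for all large $N$.

*Proof.* See Appendix B. ∎

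### 3.4 The case of two distributions

Here supports are arbitrary, so mode dropping and mode invention are allowed. Let $u_\lambda:=\alpha_\lambda(\mathbf Q)-\alpha_\lambda(\mathbf P)$, with negative part $u^-_\lambda$, and put
$$G(s):=\int_0^\infty u_\lambda\,\lambda^{-s}\,\frac{d\lambda}\lambda,\qquad I_\delta:=\int_0^\infty u_\lambda^-\,(\lambda^{\delta}+\lambda^{-1-\delta})\,\frac{d\lambda}\lambda .$$

**Theorem 7.** Let $K=2$ and $I_0<\infty$. The following are equivalent.

1. $\mathbf P\otimes\mathbf C\succeq\mathbf Q\otimes\mathbf C$ for some catalyst $\mathbf C$.
2. Either the two PR curves coincide, or $G(s)\in(0,\infty]$ for every $s\in[0,1]$.

If $I_\delta<\infty$ for some $\delta>0$, they are also equivalent to:

3. $\mathbf P\succeq_a\mathbf Q$ for some $a>1$.

*Proof.* Let $f=f_{\mathbf Q}-f_{\mathbf P}$. The substitution $\lambda=e^{-z}$ shows that the transform of $f\,dz$ at $(s,1-s)$ is $G(s)$. By (2), statement 1 means $f*\Lambda_{\mathbf C}\ge0$.

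Suppose this holds. The function $f*\Lambda_{\mathbf C}$ is continuous. Its transform is $G(s)H_{\mathbf C}(s,1-s)$, by Tonelli's theorem and $I_0<\infty$. If it is not identically zero, then $G>0$ on $[0,1]$. Otherwise $G=0$ on $(0,1)$, where the integral converges absolutely, and $u\equiv0$ by uniqueness of the Laplace transform.

Conversely, suppose $G>0$ on $[0,1]$. Put $A_n=(f^+\mathbb 1_{|z|\le n}-f^-)\,dz$. The transforms $\hat A_n$ are continuous on $\Delta$ and increase to $G$. By compactness, one of them is positive on all of $\Delta$. Lemma 6 with $R=0$ gives $f*c\ge A_n*c\ge0$.

If $I_\delta<\infty$, the lemma applies with $\sigma=1+\delta$ and provides a Gamma catalyst. Theorem 5 then gives the equivalence with statement 3. ∎

**Remark.** By (1), $G(s)=(H_{\mathbf Q}-H_{\mathbf P})(s,1-s)/(s(1-s))$ for $0<s<1$. Moreover,
$$\mathrm{KL}(P_2\Vert P_1)=\int_0^\infty\big(\min(\lambda,1)-\alpha_\lambda(\mathbf P)\big)\,\frac{d\lambda}\lambda .$$
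So if $\mathbf Q$ has finite KL divergences, then $I_0<\infty$ whatever $\mathbf P$ is, and $G(0)$ and $G(1)$ are the two differences of KL divergences. All $I_\delta$ are finite if $\mathbf Q$ has strictly larger extreme precision and recall than $\mathbf P$.

In the example of §3.1, $(1-H)/(s(1-s))$ is convex and symmetric about $1/2$ for both pairs. Its minimum for $\mathbf P$ is $0.8$, and its maximum for $\mathbf Q$ is $0.098\log99<0.46$. Hence $G>0$.

## 4. Links with the Blackwell order

For $K\ge3$, no scalar curve describes the Blackwell order, and the preceding proof does not apply. We replace the difference of two PR curves by a matrix-valued measure.

### 4.1 The main theorem

Given a partition $S_1,\dots,S_L$ of $\{1,\dots,K\}$, let $\tau=\tau(t)\in\mathbb R^L$ have coordinates $\tau_k=\sum_{i\in S_k}t_i$. Let $Y$ be the vector of all log-likelihood ratios $\log(p_i/p_j)$ with $i,j$ in a common class. Consider the following conditions.

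- **(C1)** For every $i$, the vector $Y$ of $\mathbf P$ under $P_i$ has the same law as the vector $Y$ of $\mathbf Q$ under $Q_i$.
- **(C2)** Let $t\in T_\rho$ be such that $\tau$ has at least two nonzero coordinates. If no coordinate of $\tau$ is negative, then $H_{\mathbf P}(t)<H_{\mathbf Q}(t)$. If exactly one is positive, then $H_{\mathbf P}(t)>H_{\mathbf Q}(t)$.
- **(C3)** If $t\in T_\rho$, $\tau(t)=e_k$ and $j\notin S_k$, then
$$\frac d{d\varepsilon}\Big|_{\varepsilon=0^+}(H_{\mathbf Q}-H_{\mathbf P})\big((1-\varepsilon)t+\varepsilon e_j\big)>0.$$

**Theorem 8.** Let $\rho\ge1$, and let $\mathbf P$ and $\mathbf Q$ have finite divergences of some order larger than $\rho$. The following are equivalent.

1. $\mathbf P\otimes\mathbf C\succeq\mathbf Q\otimes\mathbf C$ for some catalyst $\mathbf C$ of order $\rho$.
2. Some partition satisfies (C1), (C2) and (C3).
3. $\mathbf P\otimes\mathbf C_{\rho,N}\succeq\mathbf Q\otimes\mathbf C_{\rho,N}$ for all large $N$.

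For $\rho=1$, the implication $2\Rightarrow1$ only requires finite KL divergences.

**Remark.** The typical partition is the one into singletons. Then (C1) is void and (C3) reads $\mathrm{KL}(P_i\Vert P_j)>\mathrm{KL}(Q_i\Vert Q_j)$. For $K=2$, the criterion then asks for strict inequalities between the Rényi divergences of orders in $[\frac12,\rho]$, in both directions. Larger orders play no role. Coarser partitions describe all the boundary cases, in which some likelihood ratios must be transmitted without loss.

The implication $3\Rightarrow1$ is immediate. We prove the others in turn.

### 4.2 Necessity

Assume statement 1. Let $\pi$ be a coupling $(p,q)$ as in Theorem 3 for $\mathbf P\otimes\mathbf C$ and $\mathbf Q\otimes\mathbf C$. Declare $i$ and $j$ equivalent if $p_i/p_j=q_i/q_j$ almost everywhere, and take the resulting partition. Then $p_i=z_kq_i$ for $i\in S_k$, where $z_k>0$ has conditional mean $1$ given $q$. For $k\ne l$, the event $z_k\ne z_l$ has positive measure.

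*Condition (C1).* Since $Y(p)=Y(q)$, we have $\int F(Y(p))\,p_i\,d\pi=\int F(Y(q))\,q_i\,d\pi$ for bounded $F$. So (C1) holds for the two products.

In a product, $Y$ is a sum of independent terms, and the characteristic function of the catalyst's term is nonzero near the origin. The characteristic functions of $Y$ under $P_i$ and $Q_i$ therefore agree near the origin. Both laws have exponential moments, because divergences of an order above one are finite. By analyticity, the laws coincide.

*Condition (C2).* For $t\in T_\rho$ we have $p^t=q^tz^\tau$, and $\langle\tau,z\rangle$ has conditional mean $1$. Hence
$$\big(H_{\mathbf Q}(t)-H_{\mathbf P}(t)\big)H_{\mathbf C}(t)=\int q^t\big(\langle\tau,z\rangle-z^\tau\big)\,d\pi,\tag{4}$$
with all terms integrable and $0<H_{\mathbf C}(t)<\infty$.

If $\tau\ge0$, the integrand is nonnegative by the weighted arithmetic-geometric mean inequality. If only $\tau_k$ is positive, it is nonpositive, by the same inequality applied to
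$$z_k=(z^\tau)^{1/\tau_k}\prod_{l\ne k}z_l^{-\tau_l/\tau_k}.$$
In both cases, it vanishes only where the $z_l$ agree on the support of $\tau$. This proves (C2).

*Condition (C3).* Let $\tau(t)=e_k$ and $j\in S_l$ with $l\ne k$. By (4), $H_{\mathbf Q}(t)=H_{\mathbf P}(t)$. Apply (4) at $(1-\varepsilon)t+\varepsilon e_j\in T_\rho$ and divide by $\varepsilon$. By Fatou's lemma, the lower limit of the right-hand side is at least
$$\int q^t\Big(z_l-z_k-z_k\log\frac{z_l}{z_k}\Big)\,d\pi>0.$$
The convex function $H_{\mathbf C}$ is bounded on the polytope $T_\rho$, and $H_{\mathbf Q}-H_{\mathbf P}$ is smooth near $T_\rho$. This proves (C3). ∎

### 4.3 An integral representation

Fix a partition, and define the $L\times L$ matrix polynomial
$$M(t):=\tau\tau^\top-\operatorname{diag}(\tau)=-\sum_{k<l}\tau_k\tau_lE_{kl},\qquad E_{kl}:=(e_k-e_l)(e_k-e_l)^\top .\tag{5}$$
The two expressions agree because $\sum_k\tau_k=1$.

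Let $\varphi$ be homogeneous and $C^2$ on the open orthant, and put $f(x)=\varphi(e^x)$ on $V$. On homogeneous functions, $p_i\partial_{p_i}$ corresponds to the operator with symbol $t_i$. Hence $p_ip_j\partial_{p_i}\partial_{p_j}$ has symbol $t_it_j-\delta_{ij}t_i$. If $v\in\mathbb R^K$ takes the constant value $w_k$ on each class $S_k$, it follows that
$$\nabla^2\varphi(p)[pv,pv]=g(p)\;w^\top\big(M(\partial)f\big)(x(p))\,w,\tag{6}$$
where $pv$ is the coordinatewise product. In particular, $M(\partial)f\ge0$ when $\varphi$ is convex.

**Lemma 9.** Assume (C1). Suppose that $\mathbf P$ and $\mathbf Q$ have finite divergences of an order larger than $\sigma\ge1$, or that $\sigma=1$ and they have finite KL divergences. Then there is a symmetric matrix-valued measure $A$ with $\int e^{h_\sigma}d|A|<\infty$ such that
$$\int f\,d(\Lambda_{\mathbf P}-\Lambda_{\mathbf Q})=\int\langle M(\partial)f,dA\rangle\tag{7}$$
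for every $C^2$ function $f$ for which $f$ and $M(\partial)f$ are $O(e^{h_\sigma})$.

*Proof.* Write $p_*=\min_ip_i$. On the open simplex, set
$$\psi(p)=\delta^{-1}\sum_ip_i^{1-\sigma}\prod_jp_j^{-\delta}$$
with $\delta\in(0,1)$ small in the first case, and $\psi(p)=\sum_j\log(e/p_j)$ in the second. Differentiation gives
$$\psi(p)\ge p_*^{1-\sigma},\qquad\nabla^2\psi(p)[pv,pv]\ge p_*^{1-\sigma}|v|^2.\tag{8}$$

The function $\psi$ is integrable for $m_{\mathbf P}$ and $m_{\mathbf Q}$. In the first case, use $p_j^{1-\sigma'}\le K^{\sigma'}\sum_ip_i^{\sigma'}p_j^{1-\sigma'}$ with $\sigma'=\sigma+K\delta$. In the second, use $\log(1/p_j)\le\sum_ip_i\log(p_i/p_j)+\log K$.

Let $\bar p=\bar p(Y)$ be the conditional mean of $p$ given $Y$ under $m_{\mathbf P}$. The law of $Y$ under $P_i$ has density $\bar p_i$ with respect to the image of $m_{\mathbf P}$ under $Y$. By (C1), both this image and the function $\bar p$ are the same for $\mathbf P$ and $\mathbf Q$.

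Put $p^{(s)}=\bar p+s(p-\bar p)$ and $v=(p-\bar p)/p^{(s)}$. Within each class, $\bar p$ and $p$ are proportional, so $v$ is constant on classes. Denote its values by $w\in\mathbb R^L$. Taylor's formula reads
$$\varphi(p)=\varphi(\bar p)+\langle\nabla\varphi(\bar p),p-\bar p\rangle+\int_0^1(1-s)\,\nabla^2\varphi(p^{(s)})[p^{(s)}v,p^{(s)}v]\,ds.\tag{9}$$
The linear term has conditional mean zero given $Y$.

Apply (9) first to $\psi$, condition on $Y$, and integrate. By (8), $\psi(\bar p)$ is integrable and
$$\iint_0^1(1-s)\,(p_*^{(s)})^{1-\sigma}|w|^2\,ds\,dm_{\mathbf P}\le\int\psi\,dm_{\mathbf P}<\infty .$$
Let $A_{\mathbf P}$ be the image of $(1-s)\,g(p^{(s)})\,ww^\top\,ds\,dm_{\mathbf P}$ under $x(p^{(s)})$. Since $g(p)e^{h_\sigma(x(p))}\le p_*^{1-\sigma}$ on the simplex, $\int e^{h_\sigma}d|A_{\mathbf P}|$ is finite.

Now let $\varphi(p)=g(p)f(x(p))$, which is $O(\psi)$ on the simplex. Equations (6) and (9) give
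$$\int f\,d\Lambda_{\mathbf P}=\int\varphi(\bar p)\,dm_{\mathbf P}+\int\langle M(\partial)f,dA_{\mathbf P}\rangle .$$
The first term on the right is the same for $\mathbf Q$. Take $A=A_{\mathbf P}-A_{\mathbf Q}$. ∎

A positive semidefinite $A$ in (7) would certify $\mathbf P\succeq\mathbf Q$. Such certificates are familiar for the convex order; see for instance Bołbotowski and Bouchitté (2024). Here, taking $f=e^{\langle t,x\rangle}$ only gives
$$H_{\mathbf P}(t)-H_{\mathbf Q}(t)=\langle M(t),\hat A(t)\rangle,\qquad t\in T_\sigma.\tag{10}$$
Our hypotheses thus control a single linear function of $\hat A(t)$ at most points. The key step is that the remaining entries can be changed at no cost.

**Lemma 10.** Assume (C2) and (C3), and let $A$ be as in Lemma 9 with $\sigma\ge\rho$. There is a symmetric matrix polynomial $R$ such that $\langle M,R\rangle\equiv0$ on $\mathcal H$ and $\hat A+R$ is positive definite on $T_\rho$.

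*Proof.* Call $R$ *admissible* if $\langle M,R\rangle\equiv0$. We first fix $t_0\in T_\rho$ and find an admissible $R$ that works at $t_0$.

*Case 1: $\tau(t_0)$ has at least two nonzero coordinates.* Then $M_0:=M(t_0)\ne0$. We claim that some positive definite $\Sigma$ satisfies $\langle M_0,\Sigma\rangle=H_{\mathbf P}(t_0)-H_{\mathbf Q}(t_0)$. There are three possibilities for $\tau=\tau(t_0)$.

- If $\tau\ge0$, then $\operatorname{tr}M_0=|\tau|^2-1<0$. By (C2), a positive multiple of the identity works.
- If exactly one coordinate is positive, it exceeds $1$, so $\operatorname{tr}M_0>0$. Again a positive multiple of the identity works.
- Otherwise, $\tau_k,\tau_l>0>\tau_n$ for some distinct $k,l,n$. The quadratic form $M_0$ is positive at $e_n$ and negative at $\tau_le_k-\tau_ke_l$. So $\langle M_0,\cdot\rangle$ maps the positive definite cone onto $\mathbb R$.

Put $Z=\Sigma-\hat A(t_0)$. By (10), $\langle M_0,Z\rangle=0$. The polynomial
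$$R(t)=\frac{\langle M(t),M_0\rangle\,Z-\langle M(t),Z\rangle\,M_0}{\langle M_0,M_0\rangle}$$
is admissible, and $\hat A(t_0)+R(t_0)=\Sigma$.

*Case 2: $\tau(t_0)=e_k$.* For $j\in S_l$ with $l\ne k$, equation (5) gives
$$M\big((1-\varepsilon)t_0+\varepsilon e_j\big)=-\varepsilon(1-\varepsilon)E_{kl}.$$
Since $\hat A$ is continuous on $T_\rho$, (10) and (C3) imply $d_l:=\langle E_{kl},\hat A(t_0)\rangle>0$. The matrix
$$\Sigma=\mathbf 1\mathbf 1^\top+\sum_{l\ne k}d_l\,e_le_l^\top$$
is positive definite, and $Z=\Sigma-\hat A(t_0)$ satisfies $\langle E_{kl},Z\rangle=0$ for all $l\ne k$. Set
$$R(t)=\tau_kZ+\sum_{\substack{l<n\\ l,n\ne k}}\langle E_{ln},Z\rangle\,\tau_n\,\frac{e_ke_l^\top+e_le_k^\top}2 .$$
When paired with $M(t)$, the first term gives $-\sum\tau_k\tau_l\tau_n\langle E_{ln},Z\rangle$ and the second gives its opposite. So $R$ is admissible, and $\hat A(t_0)+R(t_0)=\Sigma$.

*Gluing.* By compactness, finitely many relatively open sets cover $T_\rho$, on each of which $\hat A+R_r$ is positive definite for some admissible $R_r$. With a subordinate partition of unity $(\chi_r)$, the matrix $\hat A+\sum_r\chi_rR_r$ is positive definite on $T_\rho$. It remains so when the $\chi_r$ are replaced by uniformly close polynomials. The resulting sum is admissible. ∎

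### 4.4 Sufficiency

Assume statement 2 of Theorem 8. Apply Lemma 9 with $\sigma$ slightly larger than $\rho$, or with $\sigma=\rho=1$ if only KL divergences are assumed finite. Take $R$ from Lemma 10. Lemma 6 provides a catalyst $\mathbf C$ with density $c$ such that
$$W:=A*c+R(\partial)^*c\ge0.$$
When $\sigma>\rho$, we may take $\mathbf C=\mathbf C_{\rho,N}$ for any large $N$.

Let $\varphi$ be convex and positively homogeneous on $\mathbb R^K$. Averaging $\varphi(p+(\sum_ip_i)v)$ against a narrow smooth bump in $v\in V$ preserves these properties and approximates $\varphi$ uniformly on $\Delta$. We may thus assume that $\varphi$ is smooth on $\{\sum_ip_i>0\}$. Then $f(x)=\varphi(e^x)$ and each of its derivatives are $O(e^{h_1})$.

Apply (7) to the translates of $f$ and integrate against $c$. This yields
$$(\mathbf P\otimes\mathbf C)[\varphi]-(\mathbf Q\otimes\mathbf C)[\varphi]=\int\langle M(\partial)f,\,A*c\rangle\,dx .$$
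The derivatives of $c$ are $O(c)$ and $\int e^{h_1}c<\infty$, so we may integrate by parts:
$$\int\langle M(\partial)f,\,R(\partial)^*c\rangle\,dx=\int\big(\langle M,R\rangle(\partial)f\big)\,c\,dx=0 .$$
Adding the two identities gives
$$(\mathbf P\otimes\mathbf C)[\varphi]-(\mathbf Q\otimes\mathbf C)[\varphi]=\int\langle M(\partial)f,W\rangle\,dx\ge0,$$
because both matrices are positive semidefinite. By Theorem 3, this completes the proof of Theorem 8. ∎

## 5. Consequences for trade-off curves

### 5.1 Precision-recall vs the Blackwell order

The equivalence of PR and Blackwell dominance for pairs extends to any number of distributions once catalysts are allowed.

**Corollary 11.** Let $\mathbf P$ and $\mathbf Q$ have finite KL divergences. Suppose that for all $i\ne j$, the pairs $(P_i,P_j)$ and $(Q_i,Q_j)$ have different PR curves. The following are equivalent.

1. $\mathbf P\otimes\mathbf C\succeq\mathbf Q\otimes\mathbf C$ for some catalyst.
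2. $\mathbf P\otimes\mathbf C\succeq_\infty\mathbf Q\otimes\mathbf C$ for some catalyst.
3. $H_{\mathbf P}<H_{\mathbf Q}$ on $\Delta$ outside its vertices, and $\mathrm{KL}(P_i\Vert P_j)>\mathrm{KL}(Q_i\Vert Q_j)$ for all $i\ne j$.

If the divergences of some order above one are finite, they are also equivalent to:

4. $\mathbf P\succeq_a\mathbf Q$ for some $a>1$.

*Proof.* The implication $1\Rightarrow2$ is clear, and $3\Rightarrow1$ is Theorem 8 with singleton classes.

Assume 2. Theorem 7, applied to each pair of indices, gives the KL inequalities and $H_{\mathbf P}<H_{\mathbf Q}$ on each open edge. Let $t$ have support $S$ with $|S|\ge3$. Formula (1) for the products gives $H_{\mathbf P}(t)\le H_{\mathbf Q}(t)$. Equality would force their continuous functions $B_\infty$ to agree on $(0,\infty)^S$. Then $H_{\mathbf P}=H_{\mathbf Q}$ on the whole open face, and by continuity on its edges, a contradiction. This proves 3.

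Under the stronger moment assumption, Theorem 8 provides a Gamma catalyst. Theorem 5 then gives $3\Rightarrow4\Rightarrow2$. ∎

### 5.2 Removing all assumptions

For $\varepsilon\in(0,1)$, let $\mathbf Q^\varepsilon$ have components $(1-\varepsilon)Q_i+\frac\varepsilon K\sum_jQ_j$. These are within $\varepsilon$ of the $Q_i$ in total variation.

**Corollary 12.** For arbitrary experiments $\mathbf P$ and $\mathbf Q$, the following are equivalent.

1. $\mathbf P\succeq_1\mathbf Q$, that is, $H_{\mathbf P}\le H_{\mathbf Q}$ on $\Delta$.
2. For every $\varepsilon\in(0,1)$, $\mathbf P\otimes\boldsymbol\Gamma_\gamma\succeq\mathbf Q^\varepsilon\otimes\boldsymbol\Gamma_\gamma$ for all large $\gamma$.
3. There are experiments $\mathbf Q_n\to\mathbf Q$ in total variation and catalysts $\mathbf C_n$ with $\mathbf P\otimes\mathbf C_n\succeq\mathbf Q_n\otimes\mathbf C_n$.

*Proof.* Clearly $2\Rightarrow3$. For fixed $t\in\Delta$, Hölder's inequality shows that $H(t)$ is continuous in total variation. Under 3, Theorem 5 and $H_{\mathbf C_n}>0$ give $H_{\mathbf P}\le H_{\mathbf Q_n}$, and 1 follows in the limit.

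Assume 1 and fix $\varepsilon$. The experiments $\mathbf P^\delta$ and $\mathbf Q^\varepsilon$ have bounded likelihood ratios, and $\mathbf P\succeq\mathbf P^\delta\succeq\mathbf P^{\delta'}$ for $\delta<\delta'$. It suffices to verify (C1) to (C3), with $\rho=1$, for $\mathbf P^\delta$ and $\mathbf Q^\varepsilon$ and some $\delta$.

Group the indices having the same $P_i$. Condition 1 at the midpoints of edges shows that the $Q_i$ also agree within each class. So (C1) is trivial, and the transforms depend only on $\tau$. In checking (C2) and (C3), we may keep one index per class and assume the $P_i$ distinct.

Letting the Rényi order increase to $1$ in condition 1 gives $\mathrm{KL}(Q_i\Vert Q_j)\le\mathrm{KL}(P_i\Vert P_j)$, and the latter is positive for $i\ne j$. The divergence $\mathrm{KL}(Q_i^\varepsilon\Vert Q_j^\varepsilon)$ is finite and at most $(1-\varepsilon)\mathrm{KL}(Q_i\Vert Q_j)$. It is therefore strictly below $\mathrm{KL}(P_i\Vert P_j)$. By lower semicontinuity, (C3) holds for all $\delta\le\delta_0$, for some $\delta_0>0$.

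The smooth function $H_{\mathbf Q^\varepsilon}-H_{\mathbf P^{\delta_0}}$ vanishes at the vertices and has positive derivatives along all edges there. It is thus positive on a relatively open neighborhood $U$ of the vertices, the vertices excepted. By monotonicity, the same holds for all $\delta\le\delta_0$.

For $t\in\Delta\setminus U$, we have $H_{\mathbf P}(t)<1$ because the $P_i$ are distinct. Concavity of $p^t$ then gives
$$\lim_{\delta\downarrow0}H_{\mathbf P^\delta}(t)=H_{\mathbf P}(t)<(1-\varepsilon)H_{\mathbf Q}(t)+\varepsilon\le H_{\mathbf Q^\varepsilon}(t).$$
The open sets $\{H_{\mathbf P^\delta}<H_{\mathbf Q^\varepsilon}\}$ increase as $\delta\downarrow0$ and cover the compact set $\Delta\setminus U$. Hence (C2) holds for small $\delta$. ∎

### 5.3 Discussion

By Theorem 5 and Corollary 12, PR dominance always implies Blackwell dominance up to a catalyst and an arbitrarily small error. The Lorenz and ROC analogues of this statement fail for $K=3$.

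To see this, let $P_i$ output $i$ with probability $1-\eta$ and a blank otherwise, where $0<\eta\le\frac12$. Let $Q_i$ be uniform on the two indices other than $i$. Hlawka's inequality gives, for every $\theta\in\mathbb R^3$,
$$\int|\langle\theta,q\rangle|=\frac12\sum_{i<j}|\theta_i+\theta_j|\le(1-\eta)\sum_i|\theta_i|+\eta\Big|\sum_i\theta_i\Big|=\int|\langle\theta,p\rangle| .$$
So the Lorenz diagram $\{(\int F\,dP_i)_i:0\le F\le1\}$ of $\mathbf P$ contains that of $\mathbf Q$.

The three-class ROC surface has support function $\int\max_i\lambda_ip_i$. For $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$, this equals $\lambda_1+(1-\eta)(\lambda_2+\lambda_3)$ for $\mathbf P$ and $\lambda_1+\lambda_2/2$ for $\mathbf Q$. So $\mathbf P$ dominates in that sense too. Yet at the center of the simplex $H_{\mathbf P}=\eta>0=H_{\mathbf Q}$, which rules out even approximate catalysis.

Our results also bear on the domain adaptation bounds of Siry et al. (2020), which depend on the domains only through their Lorenz diagram. Under the conditions of Theorem 8, every vector of risks of a $[0,1]$-valued loss that occurs in the domains $Q_i\otimes C_i$ also occurs in the domains $P_i\otimes C_i$. Any bound of this kind valid for the latter, with any number of sources, is valid for the former. An independent nuisance feature can thus order two shifts whose bounds originally crossed.

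## 6. Conclusion

Divergence frontiers induce a strictly nested family of rankings, and each order above one is the PR ranking in the presence of a Gamma catalyst. These catalysts are universal for the Blackwell order among any finite number of distributions with a finite divergence of order above one. In the limit, the Kullback-Leibler frontier characterizes approximate catalysis without any assumption.

We have not characterized *exact* catalysis when $K=2$ and $I_0=\infty$. For $K\ge3$, the cases left open are those where some KL divergence is infinite, and the boundary cases where two pairwise PR curves coincide and no order above one has finite divergences.

## Appendix A. Proof of Lemma 2

For $a=\infty$, a vector $\alpha$ with support $S$ belongs to $\mathrm{PRD}_\infty(\mathbf P)$ iff $\int\min_{i\in S}p_i/\alpha_i\ge1$. The claim follows by homogeneity in $\lambda$.

For finite $a$, put $\Psi_i(\mu)=e^{bD_a(\mu\Vert P_i)}$ if $a>1$, and $\Psi_i(\mu)=\mathrm{KL}(\mu\Vert P_i)$ if $a=1$. Inclusion of the sets $\mathrm{PRD}_a$ is equivalent to inclusion, for every $S$, of the sets
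$$U_S=\{z\in\mathbb R^S:\ \exists\mu,\ z_i\ge\Psi_i(\mu)\ \ \forall i\in S\}.$$

Each $U_S$ is convex, upward closed and contained in $\mathbb R_+^S$. It is also closed. Indeed, the sublevel sets of $\Psi_i$ are convex, closed and uniformly integrable in $L^1(\sum_jP_j)$, hence weakly compact. By separation, inclusion of such sets is equivalent to the reverse inequality between the infima of all linear forms with positive coefficients.

For $a>1$, let $\omega$ be the integrand of $B_a(\lambda;\mathbf P)$ and $r$ the density of $\mu$. Hölder's inequality gives
$$\sum_{i\in S}\lambda_i^{-b}\Psi_i(\mu)=\int r^a\omega^{-b}\ge\Big(\int\omega\Big)^{-b},$$
with equality for $r\propto\omega$. For $a=1$, Jensen's inequality gives $\sum_it_i\Psi_i(\mu)\ge-\log H_{\mathbf P}(t)$, with equality for $r\propto p^t$. If the normalizing integral vanishes, $U_S$ is empty and the infimum is $+\infty$. The lemma follows. ∎

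## Appendix B. Proof of Lemma 6

*Step 1.* Suppose $\int e^{h_\sigma}d|A|<\infty$ with $\sigma>\rho$. Write $c_N=c_{\rho,N}=e^{-\Phi}$ and $s_i(x)=e^{x_i/N}/\sum_je^{x_j/N}$. Put
$$t_0(x)=\rho\,s(x)-(\rho-1)\,s(-x)\in T_\rho,\qquad t(x)=t_0(x)+\frac{Ks(x)-\mathbf 1}N\in T_{\rho+K/N}.$$
The differential of $\Phi$ at $x$ is $y\mapsto\langle t(x),y\rangle$ on $V$. Each derivative of $\Phi$ of order at least two is $O(1/N)$, uniformly in $x$. Consequently, every derivative of $c_N$ is $O(c_N)$, and
$$R(\partial)^*c_N(x)=\big(R(t_0(x))+O(1/N)\big)\,c_N(x).$$

Next,
$$\frac{A*c_N(x)}{c_N(x)}=\int e^{\Phi(x)-\Phi(x-y)}\,dA(y).$$
For $N\ge K/(\sigma-\rho)$, both $\Phi(x)-\Phi(x-y)$ and $\langle t_0(x),y\rangle$ are at most $h_\sigma(y)$. They differ by at most $C(|y|+|y|^2)/N$, with $C$ independent of $x$ and $N$. The integral therefore differs from $\hat A(t_0(x))$ by at most
$$\int e^{h_\sigma(y)}\min\Big(1,\frac{C(|y|+|y|^2)}N\Big)\,d|A|(y),$$
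which tends to zero by dominated convergence. Uniformly in $x$, we obtain
$$A*c_N+R(\partial)^*c_N=\big((\hat A+R)(t_0(x))+o(1)\big)\,c_N.\tag{11}$$
By compactness of $T_\rho$, this is positive definite for large $N$.

*Step 2.* Now assume only $\int e^{h_\rho}d|A|<\infty$. Choose $\eta>0$ with $\hat A+R\ge3\eta\,\mathrm{Id}$ on $T_\rho$. Let $A'$ be the restriction of $A$ to a ball so large that $\kappa:=|A-A'|$ satisfies $\int e^{h_\rho}d\kappa\le\eta/2$. Applying (11) to $A'$ gives, for some $N$,
$$A'*c_N+R(\partial)^*c_N\ge\eta\,c_N\,\mathrm{Id}.$$

Define
$$c=c_N*\sum_{n\ge0}(\kappa/\eta)^{*n}.$$
The function $h_\rho$ is nonnegative and subadditive on $V$, so the series is a finite measure that integrates $e^{h_\rho}$. Hence $\int e^{h_\rho}c<\infty$, and every derivative of $c$ is $O(c)$. Since $\kappa*c=\eta(c-c_N)$,
$$A*c+R(\partial)^*c\ge(\eta c-\kappa*c)\,\mathrm{Id}=\eta\,c_N\,\mathrm{Id}\ge0 .$$
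Positivity is preserved by the translation and scaling that normalize $c$ into a catalyst (§2.3). ∎
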